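# Optimal combinations of semidefinite programming and the reformulation-linearization technique for inequalities in few variables

Claude

*Autonomous unpublished manuscript*

**Abstract** We study relaxations of $\{(x,xx^T):x\in[0,1]^n\}$ given by block-diagonal linear matrix inequalities with arbitrary coefficients and auxiliary variables. We compare them, up to a fixed tolerance, by the inequalities in a fixed number $m$ of variables that they imply. In this sense every relaxation is matched by a sparse moment relaxation with the same number of blocks, each larger by at most a polylogarithmic factor. If the blocks have $o(n^3/\ln^3 n)$ entries in total, then on almost every set of $m$ variables the relaxation is no stronger than SDP+RLT for bilinear inequalities. For general quadratic inequalities the same holds for a refinement of SDP+RLT with $O(n^2)$ entries. We also determine, up to logarithmic factors, the least cost of implying all copies of a given inequality to small tolerance, when a block of order $N$ costs $N^p$ with $p\ge1$. The exponent is given by small linear programs, and by the corresponding 0–1 programs if the formulation must be symmetric. For one inequality in four variables the number of entries needed is $n^{7/2+o(1)}$ in general and $n^{4+o(1)}$ for symmetric formulations.

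## 1 Introduction

This paper concerns convex relaxations of the nonconvex problem

$$
\text{QCQP:}\qquad \max\ x^TQ_0x+a_0^Tx\quad\text{s.t.}\quad x^TQ_ix+a_i^Tx\le b_i,\ i\in\mathcal I,\qquad x\in[0,1]^n .
$$

Writing $X$ for $xx^T$ makes the objective and constraints linear, so any convex set containing the points $(x,xx^T)$, $x\in[0,1]^n$, yields a bound. Anstreicher [1] compared the sets obtained from semidefinite programming (SDP) and from the reformulation-linearization technique (RLT). On box-constrained test problems their intersection, SDP+RLT, gave much better bounds than either set alone. For $n=2$ it is the exact convex hull [2].

For larger $n$ one can add triangle inequalities [17], higher-order RLT constraints [19], or higher levels of Lasserre's hierarchy [13]. Each of these, imposed on all of the variables, raises the number of matrix entries in the formulation from order $n^2$ to order at least $n^3$. We ask whether this jump is necessary. More generally, we ask which mixture of linear and semidefinite constraints is best for a given budget.

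The closest earlier results are lower bounds for extended formulations. Chan et al. [5] compared arbitrary linear relaxations of constraint satisfaction problems with the RLT hierarchy. Lee, Raghavendra and Steurer [14] compared arbitrary semidefinite relaxations with Lasserre's hierarchy, and Kothari and Lin [12] recently strengthened their lower bounds. The results in [12,14] measure a relaxation by the order of a single matrix. That measure cannot answer our question: SDP+RLT has total order $\Theta(n^2)$, and so does the second Lasserre relaxation of a 0–1 problem, which implies the triangle inequalities. Fawzi and Parrilo [7] obtained exponential lower bounds for exact formulations whose blocks have bounded order. Here we account for the number of blocks and their orders together, with no loss in the exponent of $n$.

The relaxations are defined in the next section. In Sect. 3 we show that, for inequalities in a bounded number of variables and up to a fixed tolerance, any relaxation can be replaced block by block with a sparse moment relaxation. In Sect. 4 we show that a nearly cubic number of entries is needed to improve on SDP+RLT by a fixed margin on a fixed fraction of the small sets of variables. This holds for SDP+RLT itself in the bilinear case, and for a refinement of quadratic size in general. In Sect. 5 we find the exponent of the cheapest relaxation that approximately implies all copies of a given inequality. Lasserre's hierarchy and RLT appear as the two extreme cases of one formula. In Sect. 6 we solve the same problem for symmetric formulations, and show that breaking symmetry can save a factor of nearly $\sqrt n$.

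Our upper and lower bounds differ by logarithmic factors. They say nothing about a single objective involving all $n$ variables, for which one suitably chosen cut closes the gap.

*Notation:* The *box* is $[0,1]^n$, and $[n]=\{1,\dots,n\}$. For symmetric matrices, $A\bullet B=\operatorname{tr}AB$ and $\succeq$ is the semidefinite order. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The symbol $\mathbb E$ denotes a uniform average over a finite set.

## 2 Semidefinite relaxations and moment relaxations

The set SDP+RLT is defined by

$$
X\succeq xx^T,\qquad X_{ij}\ge0,\qquad X_{ij}\ge x_i+x_j-1,\qquad X_{ij}\le x_i\qquad(i,j\in[n]),
$$

with $X$ symmetric. By a *relaxation* we mean any set

$$
\mathcal R=\{(x,X):\ M(y)\succeq0\text{ for some }y=(x,X,w)\in\mathcal L\}\tag{1}
$$

that contains $(x,xx^T)$ for every $x$ in the box. Here $\mathcal L$ is an affine space, and $M$ is an affine map into block-diagonal symmetric matrices with blocks of orders $N_1,\dots,N_q$, $q\ge1$. For $p\ge1$ the *$p$-size* of the description (1) is $\sum_bN_b^p$. We call the 2-size simply the *size*, and we write $N=\sum_bN_b$.

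Equations and auxiliary variables are free of charge. A linear inequality has size 1. A second-order cone constraint of dimension $t$ can be written with $O(t)$ blocks of order 2. Each of SDP, RLT and SDP+RLT has size $\Theta(n^2)$.

For a quadratic function $f$, let $\hat f(x,X)$ be its linearization and $f_{ii}$ its coefficient of $x_i^2$. We call $f$ *bilinear* if every $f_{ii}$ is zero, and *normalized* if $0\le f\le1$ on the box. If the range of $f$ on the box has length $\omega$, a second difference at $0,\frac12,1$ shows that $|f_{ii}|\le4\omega$.

We say that $\mathcal R$ *implies* $f\ge0$ if $\hat f\ge0$ on $\mathcal R$. A bound for QCQP that is certified by Lagrange multipliers is a statement of this kind, with $f$ equal to the bound minus the Lagrangian. We need the following standard consequence of duality; compare [10,21].

**Lemma 1** *If $\mathcal R$ implies $f\ge0$, then there are a block-diagonal $B\succeq0$ and a number $\mu\ge0$ such that $\hat f(x,X)=M(y)\bullet B+\mu$ for every $y$ feasible in (1).*

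*Proof* Take $y_0$ in the relative interior of the feasible set. For every feasible $y$, the range of $M(y)$ lies in the range $E$ of $M(y_0)$. Add this affine condition to $\mathcal L$, and compress $M$ to $E$, block by block. The feasible set is unchanged and the new system is strictly feasible. Strong duality for minimizing $\hat f$ gives $B$ on $E$, with $\mu=\inf\hat f$. Extend $B$ by zero. □

We next describe a concrete family of relaxations, of the sparse moment type used for example in [20]. Fix $k\ge1$, let $\Omega=\{0,1/k,\dots,1\}$, and let $z$ range over the grid $\Omega^n$.

A *complex* $\mathcal H$ on $[n]$ is a nonempty family of subsets, called *faces*, that is closed under taking subsets. Its restriction $\mathcal H|S$ consists of the faces contained in $S$. Let $V(\mathcal H)$ be the span of the functions on the grid that depend only on the variables in one face. This space has a basis consisting of the monomials whose exponents are at most $k$ and whose support is a face.

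The *moment relaxation* $\mathcal M_k(\mathcal H_1,\dots,\mathcal H_q)$ consists of the $(x,X)$ for which some linear functional $\Lambda$ on the functions on $\Omega^n$ satisfies

$$
\begin{gathered}
\Lambda(1)=1,\quad \Lambda(z_i)=x_i,\quad \Lambda(z_iz_j)=X_{ij}\ (i\ne j),\quad \Lambda(z_i^2)=X_{ii}+\frac{x_i-X_{ii}}k,\\
\Lambda(g^2)\ge0\quad\text{for all }g\in V(\mathcal H_b),\ b=1,\dots,q.
\end{gathered}\tag{2}
$$

The condition for $\mathcal H_b$ is a semidefinite block of order $\dim V(\mathcal H_b)$. To see that $(x,xx^T)$ is feasible, let $\Lambda$ be expectation with the $kz_i$ independent and binomial with parameters $k$ and $x_i$.

By (2), every quadratic $f$ satisfies

$$
\Lambda(f)=\hat f(x,X)+\frac1k\sum_if_{ii}(x_i-X_{ii}).\tag{3}
$$

Suppose that $k\ge2$ and that every singleton is a face of some $\mathcal H_b$. Then $\Lambda$ is a probability distribution on each single variable. Since $(x_i-X_{ii})/k=\Lambda(z_i-z_i^2)/(k-1)$, we obtain

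$$
|\Lambda(f)-\hat f(x,X)|\le\frac1{4(k-1)}\sum_i|f_{ii}|.\tag{4}
$$

We write $(\text{SDP+RLT})_k$ for the moment relaxation given by the complex of all sets of cardinality at most one, together with the complex of subsets of each pair $\{i,j\}$. The condition for a pair says that $\Lambda$ is a probability distribution on $(z_i,z_j)$, which amounts to $(k+1)^2$ linear inequalities. In this form the size is $O(k^2n^2)$. For $k=1$ we recover SDP+RLT with the diagonal of $X$ ignored. In general $(\text{SDP+RLT})_k$ is the basic semidefinite relaxation of constraint satisfaction theory [18], over the alphabet $\Omega$.

Finally, the cone *generated by* some complexes $\mathcal F$ on a set $S$ consists of all sums of squares of functions on $\Omega^S$, each taken from one of the spaces $V(\mathcal F)$. This cone is closed. Indeed, in orthonormal bases the mean of a sum of squares is the total trace of its Gram matrices, so the Gram matrices along a convergent sequence are bounded.

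## 3 Replacing a relaxation by a moment relaxation

In this section we attach a complex to each block of an arbitrary relaxation. As in [14], we test a semidefinite factorization against signed densities, and replace one factor by a matrix exponential whose square root is close to a function of low degree. The additional step is to keep the average of that factor exactly fixed. This lets us count, separately in each block, the sets of variables that matter.

We use the orthogonal decomposition $g=\sum_{U\subseteq[n]}g_U$ of a function on $\Omega^n$ [16, Sect. 8.3]. Here $g_U$ depends only on the variables in $U$, and has mean zero in each of them. Components for different sets are orthogonal. We say that $g$ has *degree* at most $r$ if $g_U=0$ for $|U|>r$. Equivalently, $g$ is a sum of functions of at most $r$ variables each. Matrix-valued functions are decomposed entry by entry.

**Lemma 2** *Let $\mathcal R$ be a relaxation, let $\mathcal S$ be a finite nonempty set, and let $r,\nu\ge1$ and $0<\delta\le1$. Suppose that each $s\in\mathcal S$ comes with a set $S_s\subseteq[n]$, a normalized $f_s$ such that $\mathcal R$ implies $f_s\ge0$, and a function $D_s$ on $\Omega^{S_s}$ of degree at most $r$, with*

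$$
|D_s|\le1,\qquad\mathbb E_zD_s\ge0,\qquad\mathbb E_z[D_sf_s]\le-\delta .
$$

*Call a complex $\mathcal F$ on $S_s$ safe for $s$ if it has at most $\nu$ minimal non-faces and $\mathbb E_z[D_sg^2]\ge0$ for all $g\in V(\mathcal F)$. Put*

$$
\ell=\frac{13r(1+\ln N)}\delta,\qquad\eta=\frac{\delta^2}{128\nu}.
$$

*Then there are complexes $\mathcal H_1,\dots,\mathcal H_q$ on $[n]$ such that:*

1. *For every $t$, $\mathcal H_b$ has at most $N_b\ell^t/\eta$ faces of cardinality $t$.*
2. *For at least a fraction $\delta/4$ of the $s\in\mathcal S$, some $\mathcal H_b|S_s$ is not safe for $s$.*

*Proof* All matrices below are block diagonal, and a subscript $b$ selects block $b$.

*Normalization.* For $z\in\Omega^n$ choose a feasible $y(z)$ that projects to $(z,zz^T)$, and put $A(z)=M(y(z))$. Lemma 1 gives $B_s\succeq0$ and $\mu_s\ge0$ with $A(z)\bullet B_s=f_s(z)-\mu_s$. Hence

$$
A(z)\bullet B_s\le1,\qquad\mathbb E_z[D_s(z)\,A(z)\bullet B_s]\le-\delta.\tag{5}
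$$

The range of $\bar B=\mathbb E_sB_s$ contains the range of every $B_s$. Working on this range, replace $A(z)$ by $\bar B^{1/2}A(z)\bar B^{1/2}$ and $B_s$ by $\bar B^{-1/2}B_s\bar B^{-1/2}$. Then compress all matrices to the range of $\bar A=\mathbb E_zA(z)$. These steps preserve the products $A(z)\bullet B_s$ and do not increase any block order. A block that disappears is assigned the complex $\{\emptyset\}$. We now have

$$
\mathbb E_sB_s=I,\qquad\bar A\succ0,\qquad\operatorname{tr}A(z)\le1,\qquad\bar A\bullet B_s\le1 .
$$

Define $F(z)=\mathbb E_s[D_s(z)B_s]$. Then $\|F(z)\|\le1$, the entries of $F$ have degree at most $r$, and $\mathbb E_z[A\bullet F]\le-\delta$ by (5).

*An exponential with the same average.* Let $\lambda=2(1+\ln N)/\delta$. For block-diagonal symmetric $Y$ consider

$$
\Psi(Y)=Y\bullet\bar A-\mathbb E_z\operatorname{tr}\exp(Y-\lambda F(z)).
$$

The function $\operatorname{tr}\exp$ is convex and monotone [4]. Thus $\Psi$ is concave and is at most $Y\bullet\bar A-e^{-\lambda}\operatorname{tr}\exp Y$. Since $\bar A\succ0$, this bound tends to $-\infty$ as $\|Y\|\to\infty$. Let $Y$ maximize $\Psi$, and put $\rho(z)=\exp(Y-\lambda F(z))$. The gradient of $\Psi$ vanishes, so

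$$
\mathbb E_z\rho(z)=\bar A.\tag{6}
$$

Klein's inequality [4] states that $\operatorname{tr}(A\ln A-A\ln\rho)\ge\operatorname{tr}(A-\rho)$ for $A\succeq0$, $\rho\succ0$. Average it over $z$. Using (6) and $\operatorname{tr}A\ln A\le0$, we get

$$
Y\bullet\bar A\le\lambda\,\mathbb E_z[A\bullet F]\le-\lambda\delta .
$$

The tangent line to $t\ln t$ at $1/N$ gives $t\ln t\ge-t\ln N-1/N$ for $t\ge0$. Applying this to the eigenvalues of $\rho(z)$ yields

$$
Y\bullet\bar A-\lambda\,\mathbb E_z[\rho\bullet F]=\mathbb E_z\operatorname{tr}\rho\ln\rho\ge-(1+\ln N).
$$

The last two displays imply

$$
\mathbb E_s\mathbb E_z[D_s\,\rho\bullet B_s]=\mathbb E_z[\rho\bullet F]\le-\delta/2.\tag{7}
$$

*The degree of the square root.* Let $R(z)=\rho(z)^{1/2}$. Because $\mathbb E_z\operatorname{tr}\rho\le1$ and $\|F\|\le1$, the largest eigenvalue of $Y$ is at most $\lambda$. For complex $\zeta$ expand

$$
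\exp\big((Y-\zeta\lambda F(z))/2\big)=\sum_{j\ge0}\zeta^jR^{(j)}(z).
$$

The entries of $R^{(j)}$ are homogeneous polynomials of degree $j$ in the entries of $F$. They therefore have degree at most $rj$ as functions of $z$.

For any complex matrix $Z$, $\ln\|\exp Z\|$ is at most the largest eigenvalue of $(Z+Z^*)/2$. The left side above thus has norm at most $e^{3\lambda/2}$ for $|\zeta|\le2$. Cauchy's estimate gives $\|R^{(j)}\|\le2^{-j}e^{3\lambda/2}$.

Take $J=\lceil6\lambda\rceil$, so that $rJ\le\ell$. Then $R^{>}=\sum_{|U|>\ell}R_U$ is an orthogonal projection of $\sum_{j>J}R^{(j)}$, and

$$
\mathbb E_z\|R^{>}\|_F^2\le N4^{-J}e^{3\lambda}\le\delta^2/128.\tag{8}
$$

The last step uses $\ln(128N/\delta^2)\le4\lambda$.

*The complexes.* By orthogonality and (6), $\sum_U\mathbb E_zR_U^2=\bar A$. For $T\subseteq[n]$ define

$$
P_T=\sum_{U\supseteq T,\ |U|\le\ell}\mathbb E_zR_U^2,\qquad\mathcal H_b=\{\emptyset\}\cup\{T:\ \bar A_b^{-1}\bullet P_{T,b}>\eta\}.\tag{9}
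$$

The matrix $P_T$ decreases as $T$ grows, so $\mathcal H_b$ is a complex. Also $\sum_{|T|=t}P_T\preceq\ell^t\bar A$, and $\bar A_b^{-1}\bullet\bar A_b\le N_b$. This proves part 1. The trace of a semidefinite matrix bounds its norm, so we also have

$$
P_{T,b}\preceq\eta\bar A_b\qquad\text{for }T\notin\mathcal H_b.\tag{10}
$$

*Proof of part 2.* For a matrix-valued function $Z$ write $\|Z\|_s^2=\mathbb E_z\|Z(z)B_s^{1/2}\|_F^2$. Then $\|R\|_s^2=\bar A\bullet B_s\le1$. By (8) and $\mathbb E_sB_s=I$, we have $\mathbb E_s\|R^>\|_s^2\le\delta^2/128$.

Suppose that every $\mathcal H_b|S_s$ is safe for $s$. Define $G$ by

$$
G_b=\sum_{|U|\le\ell,\ U\cap S_s\in\mathcal H_b}R_{U,b}.
$$

When the variables outside $S_s$ are fixed, each entry of $G_bB_{s,b}^{1/2}$ lies in $V(\mathcal H_b|S_s)$. Therefore

$$
\mathbb E_z\big[D_s\|GB_s^{1/2}\|_F^2\big]\ge0 .
$$

Every set $U$ with $|U|\le\ell$ that is omitted from $G_b$ contains one of the at most $\nu$ minimal non-faces of $\mathcal H_b|S_s$. Orthogonality and (10) give $\|G\|_s\le1$ and

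$$
\|R-G\|_s^2\le\|R^>\|_s^2+\nu\eta\sum_b\bar A_b\bullet B_{s,b}\le\|R^>\|_s^2+\delta^2/128 .
$$

Since $\rho\bullet B_s=\|RB_s^{1/2}\|_F^2$ and $|D_s|\le1$, the Cauchy–Schwarz inequality shows that

$$
\mathbb E_z[D_s\,\rho\bullet B_s]\ge-\|R-G\|_s\|R+G\|_s\ge-2\big(\|R^>\|_s^2+\delta^2/128\big)^{1/2}.
$$

For each remaining $s$ the left side is at least $-\bar A\bullet B_s\ge-1$. Let $\beta$ be the fraction of these remaining $s$. Averaging over $s$, and using (7) and concavity of the square root, gives $-\delta/2\ge-\delta/4-\beta$. Hence $\beta\ge\delta/4$. □

Repeated use of Lemma 2 captures all of the implied inequalities in $m$ variables at once.

**Theorem 3** *For each $m\ge2$ and $0<\varepsilon\le1$ there are constants $k$ and $C$ with the following property. Let $n\ge m$, and let $\mathcal R$ be a relaxation with block orders $N_1,\dots,N_q$. Then there is a moment relaxation $\mathcal M=\mathcal M_k(\mathcal H_1,\dots,\mathcal H_q)$ such that:*

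1. *Block $b$ of $\mathcal M$ has order at most $CN_b(1+\ln N)^m\ln n$.*
2. *If $f$ is a normalized quadratic in a set $S$ of $m$ variables and $\mathcal R$ implies $f\ge0$, then $\mathcal M$ implies $f'\ge0$ for some quadratic $f'$ in the variables $S$ with $|f-f'|\le\varepsilon$ on the box.*

*Proof* Take $k=\lceil4m/\varepsilon\rceil$, and start with every $\mathcal H_b=\{\emptyset\}$. For an $m$-set $S$, let $\mathcal C_S$ be the cone generated by the current complexes $\mathcal H_b|S$. After identifying $S$ with $[m]$, the number $K$ of possible cones depends only on $m$ and $k$.

Call a normalized $f$ on $S$ *far* if its uniform distance on the box from every quadratic whose restriction to the grid lies in $\mathcal C_S$ is at least $\varepsilon/2$. The far functions form a compact set, and their restrictions avoid the closed cone $\mathcal C_S$. So there is $\delta=\delta(m,\varepsilon)\in(0,1]$ such that $\mathbb E_z|f-g|\ge\delta$ for every far $f$ and every $g\in\mathcal C_S$. By separation, each far $f$ has a function $D$ with

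$$
|D|\le1,\qquad\mathbb E_z[Df]\le-\delta,\qquad\mathbb E_z[Dg]\ge0\ \text{ for all }g\in\mathcal C_S .
$$

In particular $\mathbb E_zD\ge0$.

Call $S$ *unfinished* if $\mathcal R$ implies $f\ge0$ for some far $f$ on $S$. While such sets exist, apply Lemma 2 to them with $r=m$ and $\nu=2^m$. Add to each $\mathcal H_b$ the faces of cardinality at most $m$ of the complex that the lemma gives for block $b$. No cone $\mathcal C_S$ shrinks, so finished sets stay finished. For at least a fraction $\delta/4$ of the unfinished sets, $\mathcal C_S$ gains a square $g^2$ with $\mathbb E_z[Dg^2]<0$, and so grows strictly.

Give each unfinished set the weight $K$ minus the number of times its cone has grown. Each weight lies between 1 and $K$. The total weight starts at no more than $Kn^m$, and loses at least a fraction $\delta/(4K)$ in each round. The process therefore ends after $O(\ln n)$ rounds. Each round adds $O(N_b(1+\ln N)^m)$ faces to $\mathcal H_b$, and each face contributes at most $k^m$ to the block order. This proves part 1.

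Now let $f$ be as in part 2. It is not far, so it is within $\varepsilon/2$ of a quadratic $\varphi$ whose restriction lies in $\mathcal C_S$. Put

$$
f'=\varphi+\frac1k\sum_i\varphi_{ii}x_i(1-x_i).
$$

By (3), the linearization of $f'$ equals $\Lambda(\varphi)\ge0$ on $\mathcal M$. Since $|\varphi_{ii}|\le8$, we have $|f'-\varphi|\le2m/k\le\varepsilon/2$. □

Theorem 3 assumes no symmetry, either of $\mathcal R$ or of the family of inequalities that it implies. It applies, for example, to a formulation designed for one sparsity pattern. For formulations of polynomial size, and up to the tolerance and the logarithmic factors, the only design decision that matters for inequalities in $m$ variables is which principal submatrices of a moment matrix to constrain.

## 4 Improving on SDP+RLT

We now show that below cubic size this decision has a single answer on almost all small sets of variables. In this section $m$ and $\varepsilon$ may depend on $n$.

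**Theorem 4** *There is an absolute constant $C$ with the following property. Let $\mathcal R$ be a relaxation of size $d$, and let $3\le m\le n$ and $0<\varepsilon\le1$. For all but a fraction*

$$
C\left(\frac m\varepsilon\right)^{39}\frac{d\ln^3n}{n^3}\tag{11}
$$

*of the $m$-sets $S\subseteq[n]$, every normalized quadratic $f$ in the variables $S$ for which $\mathcal R$ implies $f\ge0$ satisfies:*

1. *If all $f_{ii}\le0$, and in particular if $f$ is bilinear, then* SDP+RLT *implies $f\ge-\varepsilon$.*
2. *In every case $(\mathrm{SDP{+}RLT})_k$ implies $f\ge-\varepsilon$, where $k=1+\lceil2m/\varepsilon\rceil$.*

*Proof* We may assume that $d\le n^3$. Consider any $k\ge1$, and put $K=k+1$. Let $\mathcal S$ be the family of $m$-sets $S$ for which $\Lambda(f)<-\varepsilon/2$ for some $f$ as in the statement and some $\Lambda$ feasible for $(\text{SDP+RLT})_k$. Suppose that $\mathcal S$ contains a fraction $\gamma>0$ of all $m$-sets.

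For $S\in\mathcal S$ choose such $f$ and $\Lambda$. Let $\pi_i$ and $\pi_{ij}$ be the probability distributions that $\Lambda$ defines on one and two variables, and set

$$
D=1+\sum_{i\in S}\big(K\pi_i(z_i)-1\big)+\sum_{\{i,j\}\subseteq S}\big(K^2\pi_{ij}(z_i,z_j)-K\pi_i(z_i)-K\pi_j(z_j)+1\big).
$$

The conditional mean of $D$ given $(z_i,z_j)$ is $K^2\pi_{ij}(z_i,z_j)$. Hence $\mathbb E_z[Dg]=\Lambda(g)$ for every $g$ on $\Omega^S$ of degree at most two. Each summand of $D$ has absolute value at most $K^2$, so $|D|\le K^2m^2$. Apply Lemma 2 with

$$
D_S=\frac D{K^2m^2},\qquad\delta=\frac\varepsilon{2K^2m^2},\qquad r=2,\qquad\nu=m^2 .
$$

A complex on $S$ is safe if it has no face of cardinality two, or if it consists of the subsets of one pair. In both cases its minimal non-faces have at most two elements, and the squares in question have degree at most two and are nonnegative under $\Lambda$.

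A complex that is not safe therefore has faces $\{i,j\}$ and $\{h\}$ with $h\notin\{i,j\}$. By part 1 of Lemma 2, the number of triples $\{i,j,h\}$ that arise in this way from some $\mathcal H_b$ is at most

$$
\sum_b\frac{N_b\ell^2}\eta\cdot\frac{N_b\ell}\eta=\frac{d\ell^3}{\eta^2}.
$$

A given triple lies in at most a fraction $(m/n)^3$ of the $m$-sets. Part 2 of Lemma 2 now gives $\gamma\delta/4\le(m/n)^3d\ell^3/\eta^2$. Since $N\le d\le n^3$,

$$
\gamma=O\big(K^{16}m^{23}\varepsilon^{-8}\,d\,n^{-3}\ln^3n\big).
$$

Use this for $k=1$ and for $k=1+\lceil2m/\varepsilon\rceil$. In both cases $K\le3m/\varepsilon$, so the two exceptional families together satisfy (11). Let $S$ belong to neither.

For part 2, (4) and $|f_{ii}|\le4$ give $\hat f\ge\Lambda(f)-m/(k-1)\ge-\varepsilon$.

For part 1, take $(x,X)$ in SDP+RLT and raise each $X_{ii}$ to $x_i$. This preserves feasibility and does not increase $\hat f$. Define $\Lambda$ on $\{0,1\}^n$ by the equations in (2), with value zero on the other multilinear monomials. The SDP and RLT constraints say that $\Lambda$ is feasible for $(\text{SDP+RLT})_1$. At the raised point, (3) gives $\hat f=\Lambda(f)\ge-\varepsilon/2$. □

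To restate the theorem in terms of bounds, consider maximizing a nonconstant bilinear function $g$ of a nonexceptional set of variables over the box. Shift $g$ so that its minimum is zero. If $\mathcal R$ gives the finite bound $v$, then $1-g/v$ is normalized, so the SDP+RLT bound is at most $(1+\varepsilon)v$. For fixed $m$ and $\varepsilon$, the exceptional fraction tends to zero whenever $d=o(n^3/\ln^3n)$.

Each of the main restrictions in Theorem 4 is needed.

- *The size.* The triangle inequalities
$$
1-x_i-x_j-x_h+x_ix_j+x_ix_h+x_jx_h\ge0\tag{12}
$$
are normalized and can all be imposed with size $O(n^3)$. On any given triple, SDP+RLT violates (12) by $1/8$ at the point with $x_i=X_{ii}=1/2$ and off-diagonal entries $1/8$.

- *The number of variables.* If $d=O(n^{3-\beta})$ with $0<\beta\le1$, and $\varepsilon$ is fixed, the theorem allows $m$ to grow like $n^{\beta/40}$. This is best possible apart from the constant 40. Split the variables evenly into $\lceil n^{\beta/2}\rceil$ groups and impose (12) within each group. The size is $O(n^{3-\beta})$, and every set of more than $2\lceil n^{\beta/2}\rceil$ variables contains three from one group.

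- *The square terms in part 1.* Suppose that all cross terms of $f$ have nonpositive coefficients. Coupling the distributions $\pi_i$ comonotonically maximizes every product moment, so $\Lambda(f)\ge\min f$. By (4), $(\text{SDP+RLT})_k$ is then exact up to $O(1/k)$. In contrast, SDP+RLT has a positive gap on examples of this type in four variables [3,22].

## 5 The cost of a valid inequality

We next consider larger budgets and general $p$. Let $f$ be a fixed quadratic that is nonnegative on $[0,1]^m$. Its *copies* are the functions $f_s(x)=f(x_{s(1)},\dots,x_{s(m)})$, where $s:[m]\to[n]$ is injective.

For a complex $\mathcal F$ on $[m]$ define the *exponent*

$$
\kappa_p(\mathcal F)=\min_{\alpha\in[0,1]^m}\Big\{\sum_{i=1}^m(1-\alpha_i)+p\max_{T\in\mathcal F}\alpha(T)\Big\},\qquad\alpha(T)=\sum_{i\in T}\alpha_i.\tag{13}
$$

This is the value of a linear program, and it is at most $m$. If a random face of $\mathcal F$ contains $i$ with probability $\mu_i$, then replacing the maximum in (13) by the mean gives

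$$
\kappa_p(\mathcal F)\ge\sum_i\min\{1,p\mu_i\}.\tag{14}
$$

Let $\kappa_p(f)$ be the least $\kappa\ge0$ such that, for every $k$, the restriction of $f$ to $\Omega^m$ lies in the cone generated by the complexes of exponent at most $\kappa$. It exists because there are finitely many complexes, and the complete complex generates all nonnegative functions.

For bilinear $f$ it suffices to check $k=1$. Indeed, $f(z)$ is the mean of $f(\mathbf 1_{z_1>t_1},\dots,\mathbf 1_{z_m>t_m})$ over $t\in[0,1]^m$, and this substitution preserves the variables on which a function depends.

The lower bound below uses an entropy count of the kind applied by Friedgut and Kahn [9] to copies of a hypergraph.

**Lemma 5** *Let $1\le\ell<n$ and $L\ge1$. Suppose that a complex $\mathcal H$ on $[n]$ has at most $L\ell^t$ faces of each cardinality $t$. Then the number of injective maps $s:[m]\to[n]$ with $s(T)\in\mathcal H$ for all $T\in\mathcal F$ is at most*

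$$
(m!\,L)^p\,n^m(\ell/n)^{\kappa_p(\mathcal F)}.
$$

*Proof* Assume that such maps exist, and choose one uniformly at random. Let $h_i\le\ln n$ be the conditional entropy of $s(i)$ given $s(1),\dots,s(i-1)$. The logarithm of the number of maps is $\sum_ih_i$. Conditioning reduces entropy, so $\sum_{i\in T}h_i$ is at most the entropy of the restriction of $s$ to $T$. Hence

$$
\sum_{i\in T}(h_i-\ln\ell)\le\ln(m!\,L)\qquad\text{for }T\in\mathcal F.
$$

Put $\theta=\ln(n/\ell)$ and $\alpha_i=\max\{0,h_i-\ln\ell\}/\theta\in[0,1]$. Applying the last inequality to the face $\{i\in T:\alpha_i>0\}$ gives $\theta\alpha(T)\le\ln(m!\,L)$ for all $T\in\mathcal F$. Therefore

$$
\sum_i(h_i-\ln n)\le-\theta\sum_i(1-\alpha_i)\le-\theta\kappa_p(\mathcal F)+p\ln(m!\,L).\qquad\square
$$

**Theorem 6** *Fix $p\ge1$ and a quadratic $f$ that is nonnegative on $[0,1]^m$. Let $\kappa=\kappa_p(f)$.*

1. *For each fixed $\varepsilon>0$ there are relaxations of $p$-size $O(n^\kappa)$ that imply $f_s\ge-\varepsilon$ for all copies $f_s$. If $f$ is bilinear, one can take $\varepsilon=0$.*
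2. *There are $\varepsilon,c>0$ such that, for all large $n$, every relaxation that implies $f_s\ge-\varepsilon$ for all copies has $p$-size at least $c(n/\ln n)^\kappa$.*

*Proof* By (14), every complex other than $\{\emptyset\}$ has exponent at least 1. If $\kappa=0$, then $f$ is constant and both parts are trivial. So assume that $\kappa\ge1$.

For part 1, consider each $\mathcal F$ of exponent at most $\kappa$, with an optimal $\alpha$ in (13). For each $i$, partition $[n]$ into at most $2n^{1-\alpha_i}$ groups of cardinality at most $2n^{\alpha_i}$. For every choice $I_1,\dots,I_m$ of one group from each partition, form the complex

$$
\big\{\{j_i:i\in T\}:\ T\in\mathcal F,\ j_i\in I_i\big\}.\tag{15}
$$

There are $O(n^{\sum_i(1-\alpha_i)})$ of these complexes, each with $O(n^{\max_T\alpha(T)})$ faces. For fixed $k$, the moment relaxation formed from all of them has $p$-size $O(n^\kappa)$.

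Every injective $s$ maps $\mathcal F$ into one of the complexes (15). Hence $\Lambda(f_s)\ge0$ for every feasible $\Lambda$. Complexes with a single vertex have exponent 1 and are included, so (4) applies, and a large fixed $k$ gives $\hat f_s\ge-\varepsilon$. If $f$ is bilinear, take $k=1$ and use (3).

For part 2, scale $f$ so that $f\le1/2$ on the box. For some $k$, the restriction of $f$ lies outside the closed cone generated by the complexes of exponent less than $\kappa$. Choose a separating function $D$ on $\Omega^m$ with $|D|\le1$, nonnegative inner product with that cone, and $\mathbb E_z[Df]=-2\delta<0$. Then $\delta\le1/4$ and $0\le\mathbb E_zD\le1$.

Take $\varepsilon=\delta$, and let $\mathcal R$ imply $f_s+\varepsilon\ge0$ for all $s$. We may assume that its $p$-size is at most $n^m$. Apply Lemma 2 to the set of all injective maps $s$, using the normalized functions $f_s+\varepsilon$, the corresponding copies $D_s$ of $D$, $r=m$ and $\nu=2^m$. Here $\eta$ is a constant and $\ell=O(\ln n)$.

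If $\mathcal H_b|S_s$ is not safe for $s$, then the complex $\{T\subseteq[m]:s(T)\in\mathcal H_b\}$ has exponent at least $\kappa$. Apply Lemma 5 with $L=N_b/\eta$, and sum over the blocks and over the finitely many complexes on $[m]$ of exponent at least $\kappa$. We obtain

$$
\frac\delta4\,n(n-1)\cdots(n-m+1)\le C\,n^m(\ell/n)^\kappa\sum_bN_b^p
$$

for a constant $C$. This proves part 2. □

Theorem 6 shows how the choice between SDP and RLT depends on the price of a large block. For simplicity let $f$ be bilinear.

- For $p=1$, (13) and (14) give $\kappa_1(\mathcal F)=\max_{T\in\mathcal F}|T|$. Thus $\kappa_1(f)$ is the least $j$ such that $f$ is a sum of squares of polynomials of degree at most $j$ on $\{0,1\}^m$, and Lasserre's hierarchy has the optimal exponent. The lower bound in [14, Theorem 1.8] has exponent $(j-1)/2$.

- For $p\ge m$, $\kappa_p(\mathcal F)$ is the number of vertices of $\mathcal F$. Thus $\kappa_p(f)$ is the least $j$ such that $f$ is a sum of nonnegative functions of at most $j$ variables each, and RLT has the optimal exponent.

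- For $p=2$, (14) gives $\kappa_2(\mathcal F)\ge|T\cup T'|$ for any two faces. A complex of exponent less than 3 therefore has no face of cardinality two, or consists of the subsets of one pair. These are the complexes of SDP+RLT, and their exponents are at most 2. No inequality has exponent strictly between 2 and 3, and the triangle inequality (12) has exponent exactly 3.

## 6 Symmetry-breaking in the formulation

When the optimal $\alpha$ in (13) is fractional, the construction (15) uses arbitrary partitions of the variables, even though the family of copies of $f$ is symmetric. In this section we show that this asymmetry can be essential.

Call the description (1) *symmetric* if the permutations $g$ of $[n]$ act in two compatible ways. First, they act on $\mathcal L$ by affine maps that permute the coordinates of $(x,X)$ as usual. Second, they act on block-diagonal matrices by maps $Z\mapsto O_gZO_g^T$ that permute the blocks, with $O_g$ orthogonal. The compatibility condition is $M(gy)=O_gM(y)O_g^T$.

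Allowing invertible $O_g$ gives nothing more, since a congruence by $(\mathbb E_gO_g^TO_g)^{1/2}$ makes them orthogonal. Symmetric formulations measured by total order are studied in [8,15], and linear examples in which symmetry is costly are given in [11].

Define $\kappa_p^*(\mathcal F)$ by restricting (13) to $\alpha\in\{0,1\}^m$, and define $\kappa_p^*(f)$ from it as before.

**Theorem 7** *Theorem 6 holds for symmetric relaxations, with $\kappa=\kappa_p^*(f)$.*

*Proof* For $\alpha\in\{0,1\}^m$, use in (15) the partition into singletons when $\alpha_i=0$, and the partition with one group when $\alpha_i=1$. Permutations of $[n]$ then permute the blocks and their monomial bases, so the relaxation is symmetric. This proves part 1.

For part 2, choose $D$, $\delta$ and $\varepsilon$ as before, using $\kappa_p^*$, and again assume that the $p$-size is at most $n^m$. We first arrange that the complexes of Lemma 2 respect the symmetry.

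In the proof of that lemma, replace $y(z)$ by $\mathbb E_g\,g^{-1}y(gz)$. Replace $B_s$ by $\mathbb E_g\,O_g^TB_{g\circ s}O_g$, and average the $\mu_s$ accordingly. Feasibility and the identity of Lemma 1 are preserved, and now

$$
A(gz)=O_gA(z)O_g^T,\qquad B_{g\circ s}=O_gB_sO_g^T .
$$

The normalization preserves these relations, and $F(gz)=O_gF(z)O_g^T$. The concave function $\Psi$ is therefore invariant, and averaging gives an invariant maximizer $Y$. It follows from (9) that $\mathcal H_{gb}=g\mathcal H_b$ for all $g$ and $b$.

By part 2 of Lemma 2, there are $b$ and $s$ such that $\mathcal F=\{T:s(T)\in\mathcal H_b\}$ has $\kappa_p^*(\mathcal F)\ge\kappa$. As in Yannakakis's treatment of symmetric linear programs [21], consider the stabilizer of $b$. For large $n$ its index is at most $q\le n^m<\binom n{m+1}$.

For fixed $m$ and large $n$, a subgroup of the symmetric group of index less than $\binom n{m+1}$ leaves invariant a set $W$ with $|W|\le m$, and contains all even permutations of $[n]\setminus W$ [6, Theorem 5.2B]. Hence the orbit of $b$ contains at least $\binom n{|W|}$ blocks, all of order $N_b$.

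Let $j=\max_{T\in\mathcal F}|s(T)\setminus W|$. Taking $\alpha_i=0$ when $s(i)\in W$, and $\alpha_i=1$ otherwise, shows that $|W|+pj\ge\kappa$. The complex $\mathcal H_b$ contains one $j$-subset of $[n]\setminus W$, and so by invariance it contains them all. Part 1 of Lemma 2 gives $N_b\ge\eta\,\ell^{-j}\binom{n-|W|}j$. The $p$-size is therefore at least

$$
\binom n{|W|}N_b^p\ge c\,n^{|W|}(n/\ell)^{pj}\ge c\,(n/\ell)^\kappa
$$

for a constant $c>0$, where $\ell=O(\ln n)$. □

The cost of symmetry thus comes from the integrality gap of (13). This gap already occurs for a bilinear inequality in four variables.

**Theorem 8** *Let*

$$
f(x)=1-x_1-x_2-x_3-x_4+x_1x_2+x_1x_3+x_2x_3+2x_4(x_1+x_2+x_3).
$$

*Then $f\ge0$ on $[0,1]^4$, $\kappa_2(f)=7/2$ and $\kappa_2^*(f)=4$. Consequently the least size of a relaxation implying all copies of $f\ge0$ is $n^{7/2+o(1)}$, and the least size of a symmetric one is $n^{4+o(1)}$.*

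*Proof* Since $f$ is bilinear, we can work on $\{0,1\}^4$. There $f=(t-1)(t-2)/2\ge0$, where $t=x_1+x_2+x_3+2x_4$.

Let $u=1-x_1-x_2-x_3+x_1x_2+x_1x_3+x_2x_3$, which is the indicator of $x_1=x_2=x_3$. Then

$$
f=(u-x_4)^2+2\sum_{1\le i<j\le3}(x_ix_jx_4)^2.\tag{16}
$$

Indeed, as $x_1+x_2+x_3$ runs from 0 to 3, both sides take the values $1,0,0,1$ if $x_4=0$, and $0,1,3,6$ if $x_4=1$.

The first square in (16) comes from the complex with maximal faces $\{1,2\},\{1,3\},\{2,3\},\{4\}$. Its exponent is at most $7/2$, by $\alpha=(\frac12,\frac12,\frac12,1)$. It is at least $7/2$, by (14) for the uniform distribution on these four faces. The other squares involve three variables each, and so come from complexes of exponent 3. Thus $\kappa_2(f)\le7/2$.

Now let $\mathcal F$ be a complex on $[4]$ of exponent less than $7/2$. No two of its faces cover $[4]$. If it has a face of cardinality three, then all faces lie in that one. Otherwise its faces of cardinality two intersect pairwise, so they share a vertex or form a triangle. In the triangle case the fourth vertex is not a face, by the computation above. So there is an $i$ such that one of the following holds:

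(a) No face contains $i$.

(b) Every face has at most one element other than $i$.

Suppose that $f$ is a sum of squares from such complexes, and let $g^2$ be one of them. Then $g$ vanishes at every zero of $f$. These zeros include the four unit vectors $e_j$ and the points $e_j+e_h$ with $1\le j<h\le3$.

In case (a), $g(0)=g(e_i)=0$. In case (b), $g$ is affine on the facet $x_i=0$. Choosing distinct $j,h\in\{1,2,3\}\setminus\{i\}$ gives

$$
g(0)=g(e_j)+g(e_h)-g(e_j+e_h)=0.
$$

Every square thus vanishes at 0, which contradicts $f(0)=1$. Hence $\kappa_2(f)=7/2$.

Finally, $\kappa_2^*(f)$ is an integer between $\kappa_2(f)$ and 4, so it equals 4. The statements about size follow from Theorems 6 and 7. □

The formulation that attains the exponent $7/2$ is simple to describe. Divide the variables arbitrarily into about $\sqrt n$ groups of about $\sqrt n$ variables each. For each choice of three groups, with repetition allowed, impose semidefiniteness on the 0–1 moment matrix indexed by the constant 1, all $n$ variables, and the $O(n)$ products of two variables from those groups. Then add the RLT constraints of order three. This gives $O(n^{3/2})$ blocks of order $O(n)$ and $O(n^3)$ linear constraints. By (16), they imply all $\Theta(n^4)$ copies of the inequality exactly.

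## References

1. Anstreicher, K.M.: Semidefinite programming versus the reformulation-linearization technique for nonconvex quadratically constrained quadratic programming. J. Glob. Optim. **43**, 471–484 (2009)
2. Anstreicher, K.M., Burer, S.: Computable representations for convex hulls of low-dimensional quadratic forms. Math. Program. **124**, 33–43 (2010)
3. Burer, S., Natarajan, K.: On the semidefinite representability of continuous quadratic submodular minimization with applications to moment problems. Preprint (2025), revised version
4. Carlen, E.: Trace inequalities and quantum entropy: an introductory course. Contemp. Math. **529**, 73–140 (2010)
5. Chan, S.O., Lee, J.R., Raghavendra, P., Steurer, D.: Approximate constraint satisfaction requires large LP relaxations. J. ACM **63**, Article 34 (2016)
6. Dixon, J.D., Mortimer, B.: Permutation Groups. Springer, New York (1996)
7. Fawzi, H., Parrilo, P.A.: Exponential lower bounds on fixed-size psd rank and semidefinite extension complexity. arXiv:1311.2571 (2013)
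8. Fawzi, H., Saunderson, J., Parrilo, P.A.: Equivariant semidefinite lifts and sum-of-squares hierarchies. SIAM J. Optim. **25**, 2212–2243 (2015)
9. Friedgut, E., Kahn, J.: On the number of copies of one hypergraph in another. Israel J. Math. **105**, 251–256 (1998)
10. Gouveia, J., Parrilo, P.A., Thomas, R.R.: Lifts of convex sets and cone factorizations. Math. Oper. Res. **38**, 248–264 (2013)
11. Kaibel, V., Pashkovich, K., Theis, D.O.: Symmetry matters for sizes of extended formulations. SIAM J. Discrete Math. **26**, 1361–1382 (2012)
12. Kothari, P.K., Lin, A.D.: Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300 (2026)
13. Lasserre, J.B.: Global optimization with polynomials and the problem of moments. SIAM J. Optim. **11**, 796–817 (2001)
14. Lee, J.R., Raghavendra, P., Steurer, D.: Lower bounds on the size of semidefinite programming relaxations. In: Proceedings of STOC 2015, pp. 567–576; arXiv:1411.6317
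15. Lee, J.R., Raghavendra, P., Steurer, D., Tan, N.: On the power of symmetric LP and SDP relaxations. In: Proceedings of CCC 2014, pp. 13–21
16. O'Donnell, R.: Analysis of Boolean Functions. Cambridge University Press, New York (2014)
17. Padberg, M.: The Boolean quadric polytope: some characteristics, facets and relatives. Math. Program. **45**, 139–172 (1989)
18. Raghavendra, P.: Optimal algorithms and inapproximability results for every CSP? In: Proceedings of STOC 2008, pp. 245–254
19. Sherali, H.D., Adams, W.P.: A Reformulation-Linearization Technique for Solving Discrete and Continuous Nonconvex Problems. Kluwer, Dordrecht (1998)
20. Waki, H., Kim, S., Kojima, M., Muramatsu, M.: Sums of squares and semidefinite program relaxations for polynomial optimization problems with structured sparsity. SIAM J. Optim. **17**, 218–242 (2006)
21. Yannakakis, M.: Expressing combinatorial optimization problems by linear programs. J. Comput. Syst. Sci. **43**, 441–466 (1991)
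22. Zhang, J., Wang, G.: On the $\Omega(n)$ SDP relaxation gap for submodular box-constrained quadratic programming. arXiv:2609.03617 (2026)
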